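\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Shell}{\mathcal{S}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Wh}{\operatorname{Wh}}

\title{Torsion Traps: Undecidability of Lyapunov Controller Synthesis\\ in Dimension Six and Above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Lyapunov control searches for a feedback together with a Lyapunov function, and recent architectures restrict the search to functions with a single critical point. We ask whether one can tell in advance that the search has a solution. We show that no algorithm can, already for fully actuated systems $\dot x=f(x)+u$ on the unit ball, with polynomial $f$ and bounded $u$, in any fixed dimension $n\ge6$. The result holds with an arbitrary margin: for each $R\ge1$, systems with a smooth stabilizing feedback of norm at most $1$ cannot be told apart from systems with no continuous stabilizing feedback of norm at most $R$. This remains true among controllable systems that admit a feedback without spurious equilibria and are stabilized by a controller with one internal state. The cause is an obstruction to static feedback given by Whitehead torsion. From any element $\omega$ of the integral group ring of a finitely presented group, we compute a system that is stabilizable by locally Lipschitz dynamic feedback exactly when $\omega$ is a unit, and by continuous static feedback exactly when, in addition, the Whitehead class of $\omega$ vanishes. It follows that stabilizability by such dynamic feedback is also undecidable. Neither the degree of a polynomial certificate nor the size of a neural certificate with $C^1$ piecewise polynomial activation has a computable upper bound.
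\end{abstract}

\section{Introduction}

Neural Lyapunov control trains a controller and a stability certificate at the same time \cite{NLC}. Training can stall when the candidate certificate develops critical points away from the target. Zhong, Cheng, Ye and Zhou \cite{PolarNet} remove this failure with PolarNet, which represents the certificate as a \emph{single pole function} $V=\|\Psi\|^2$, with $\Psi$ invertible. Jongeneel \cite{JongMorse,JongINN} has since shown that this form loses nothing at a globally stable hyperbolic equilibrium, and that on compact sets it can be realized by finite invertible networks.

These guarantees start from a controller that already stabilizes the system. A user whose training run fails needs the answer to an earlier question: does such a controller exist, and how large must the networks be? Controllability does not settle this. Since Brockett \cite{Brockett}, a sequence of topological tests has been developed to rule out continuous stabilizers, and Kvalheim \cite[Section 5]{Kvalheim} poses as the ultimate question whether there is a universal necessary and sufficient condition that can be used numerically. There is reason to hope for one, because verification and synthesis problems on compact sets often become decidable once a small margin is allowed \cite{GAC,LiuRobust}.

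We show that no such condition can be checked by a terminating algorithm, whatever the margin. We work in a fixed dimension $n\ge6$, with a polynomial drift and a bounded actuator in every direction. Our main theorem translates two algebraic properties of an element of a group ring into dynamic and static stabilizability on the unit ball. One consequence is a system that is controllable, has a feedback with no spurious equilibrium, and is stabilized both by a periodic feedback and by a controller with one state, yet has no continuous static stabilizer. Another is that static and dynamic stabilizability are both undecidable. Finally, even among systems that do have a single pole certificate, the complexity of the simplest certificate exceeds every computable bound, in the senses made precise in Theorem~\ref{thm:size}.

\section{Preliminary}

\subsection{Problem formulation}

Let $\X$ be the closed unit ball of $\Real^n$ and let $\Shell=\{x:1/3\le\|x\|\le1\}$. We consider
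\begin{equation}\label{eq:sys}
\dot x=f(x)+u,\qquad x\in\X,
\end{equation}
where $f$ is a polynomial map with rational coefficients and $f(0)=0$. The only limit on the input is a bound on $\|u\|$. Smooth means $C^\infty$. The first definition describes the goal of synthesis.

\begin{definition}[Certificate]\label{def:cert}
A \emph{static certificate} for \eqref{eq:sys} is a smooth feedback $u(x)$ with $\|u\|\le1$ and $u(0)=0$, together with a diffeomorphism $\Psi$ of $\Real^n$ fixing $0$, such that:

$i)$ the closed loop points into $\X$ along $\partial\X$;

$ii)$ $V=\|\Psi\|^2$ satisfies $\dot V\le-\alpha V$ on $\X$, for some $\alpha>0$.

A \emph{one-state certificate} is defined in the same way on $\X\times\Real$, for a smooth controller $u=u(x,v)$, $\dot v=k(x,v)$ with $v\in\Real$ and $\|u\|\le1$, and a diffeomorphism $\Psi$ of $\Real^{n+1}$.
\end{definition}

The second describes a strong form of failure.

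\begin{definition}[Trapped system]\label{def:trap}
Let $R\ge1$. The system is \emph{statically $R$-trapped} if, for every continuous feedback $u(x)$ with $\|u\|\le R$, some solution stays in $\Shell$ for all $t\ge0$.

It is \emph{dynamically $R$-trapped} if, for every locally Lipschitz controller $u=u(t,x,v)$, $\dot v=k(t,x,v)$ with $\|u\|\le R$ and $v$ of any finite dimension, and for every initial value $v(0)$, some solution has $x(t)\in\Shell$ throughout its maximal forward interval of existence.
\end{definition}

A statically $R$-trapped system has no control Lyapunov function of any form. Indeed, suppose that a $C^1$ function $V$ satisfies
\begin{equation}\label{eq:clf}
\min_{\|u\|\le R}\langle\nabla V,f+u\rangle=\langle\nabla V,f\rangle-R\|\nabla V\|<0\qquad\text{on }\Shell .
\end{equation}
Then $u=-R\nabla V/\|\nabla V\|$ is continuous on $\Shell$ and extends to $\X$ with the same bound. It makes $V$ decrease at a uniform rate on $\Shell$, so no solution can stay there.

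\subsection{Limitation of existing methods}

Three kinds of evidence suggest that a synthesis task is feasible: controllability, the absence of forced equilibria, and success from almost every initial state. We will only use systems that offer all three.

\begin{definition}[Benign system]\label{def:benign}
The system \eqref{eq:sys} is \emph{benign} if the following hold with $\|u\|\le1$:

$i)$ any state in $\X$ can be steered to any other in finite time, within $\X$;

$ii)$ some smooth feedback points into $\X$ along $\partial\X$ and has the origin as its only equilibrium, and this equilibrium is exponentially stable;

$iii)$ some smooth feedback drives almost every state in $\X$ to the origin.
\end{definition}

The tests of \cite{Brockett,KZ,Coron90,Kvalheim} are necessary conditions for local stabilizability, so every benign system passes them. By $ii)$, counting equilibria with their indices over all of $\X$ gives no information either. A learner--falsifier loop \cite{NLC} can confirm a certificate once it has one. On a statically trapped system, however, every candidate $V$ violates \eqref{eq:clf} somewhere, and the loop cannot succeed with any architecture. We will see that no other method can always recognize this situation.

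\subsection{Whitehead torsion}

Let $\Z G$ be the integral group ring of a group $G$. The Whitehead group $\Wh(G)$ is the abelian group of invertible matrices over $\Z G$, modulo stabilization, elementary matrices and the units $\pm g$, $g\in G$. A unit $\omega\in\Z G$ has a class $[\omega]\in\Wh(G)$. A homotopy equivalence of finite connected complexes has a torsion in the Whitehead group of the fundamental group, and is called \emph{simple} if this torsion vanishes.

By a \emph{cobordism} we mean a compact connected smooth $n$-manifold $W$ with corners, whose boundary consists of a bottom $W^-$, a top $W^+$, and a side identified with $\partial W^-\times[0,1]$. It is an \emph{h-cobordism} if both inclusions $W^\pm\subset W$ are homotopy equivalences. We then write $\tau(W)$ for the torsion of $W^-\subset W$. We use the following classical facts for $n\ge6$; see \cite{Kervaire,MilnorWT}, and \cite[Chapter 6]{RS} for the form with a side.

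\begin{itemize}
\item[(F1)] \emph{Duality.} If both inclusions induce isomorphisms on $\pi_1$, then one is a homotopy equivalence if and only if the other is.
\item[(F2)] \emph{The s-cobordism theorem.} For an h-cobordism, the following are equivalent: $W^-\subset W$ is simple; $W^+\subset W$ is simple; the product structure of the side extends to a diffeomorphism $W\cong W^-\times[0,1]$.
\item[(F3)] \emph{Addition and realization.} Torsions add when h-cobordisms are stacked, and every element of $\Wh(\pi_1W^-)$ is the torsion of an h-cobordism on $W^-$. With (F2), it follows that a product can be cut into two h-cobordisms, along a hypersurface meeting the side at mid-height, so that the lower one has any prescribed torsion.
\item[(F4)] \emph{Chapman's theorem} \cite{Chapman}. Homeomorphisms of finite connected complexes are simple.
\end{itemize}

\section{Method}

\subsection{System design}

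We first isolate the obstruction, which applies to general control systems. A \emph{block} is a compact connected set
\[
N=\{x\in O: a_1(x)\le0,\dots,a_k(x)\le0,\ b(x)\le0\},
\]
where the functions are smooth on an open set $O$, and at each point of $N$ those that vanish have linearly independent gradients. Its \emph{exit face} $N^+=N\cap\{b=0\}$ is assumed nonempty. A velocity $p$ at $x\in N$ is \emph{crossing} if $\langle\nabla a_j,p\rangle<0$ whenever $a_j(x)=0$, and $\langle\nabla b,p\rangle>0$ whenever $b(x)=0$.

Part $i)$ below is Wa\.zewski's principle \cite{Wazewski}. Part $ii)$ records what is gained from a static feedback, whose orbits cannot cross one another.

\begin{lemma}\label{lem:block}
Suppose that all velocities of a locally Lipschitz control system are crossing on a block $N$.

$i)$ If, for some locally Lipschitz dynamic controller and some initial controller state, every solution starting in $N$ leaves $N$, then $N^+\subset N$ is a homotopy equivalence.

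$ii)$ If, for some continuous static feedback, no solution stays in $N$ for all $t\ge0$, then $N^+\subset N$ is a simple homotopy equivalence.
\end{lemma}

\begin{proof}
$i)$ Solutions leave only through $N^+$, and do so transversally. Hence the exit time $T(x_0)$ is continuous in $x_0\in N$ and vanishes on $N^+$. The map $(x_0,s)\mapsto x(sT(x_0))$, $s\in[0,1]$, is a strong deformation retraction onto $N^+$.

$ii)$ Approximate the closed loop uniformly by smooth fields. Close approximations are crossing. One of them has no forward orbit in $N$, since otherwise the Arzel\`a--Ascoli theorem would give such a solution of the closed loop. Let $\phi_t$ be its flow. No backward orbit stays in $N$ either, because its limit set would contain a full orbit.

For $p\in N^+$, let $T(p)$ be the first time at which $\phi_{-t}(p)$ meets one of the faces $a_j=0$. By transversality $T$ is continuous, and it vanishes exactly on $\partial N^+$. Every point of $N$ flows to exactly one first point of $N^+$. Thus $(p,t)\mapsto\phi_{-t}(p)$ is a homeomorphism from $\{(p,t):0\le t\le T(p)\}$ onto $N$.

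Triangulate $N^+$ and take a piecewise linear function $d\ge0$ that vanishes exactly on $\partial N^+$. Rescaling $t$ identifies the set above with the polyhedron $\{(p,t):0\le t\le d(p)\}$, which collapses to $N^+\times\{0\}$. By (F4), the inclusion $N^+\subset N$ is simple.
\end{proof}

Our main theorem shows that both obstructions can be prescribed in a benign polynomial system, and that in the systems we build they are the only obstructions.

\begin{theorem}\label{thm:main}
Fix $n\ge6$. There is an algorithm that takes a finite presentation of a group $G$, an element $\omega\in\Z G$ and an integer $R\ge1$, and returns a benign system \eqref{eq:sys} with the following properties.

$i)$ If $\omega$ is a unit and $[\omega]=0$ in $\Wh(G)$, the system has a static certificate. Otherwise it is statically $R$-trapped.

$ii)$ If $\omega$ is a unit, the system has a one-state certificate, and a smooth time-periodic feedback with $\|u\|\le1$ makes the origin exponentially stable and attracts $\X$ to it. Otherwise the system is dynamically $R$-trapped.
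\end{theorem}

\begin{proof}[Idea of proof]
We place in $\X$ a product $P\times[0,1]$ with $\pi_1P=G$, and cut it into two chambers. The lower chamber has two handles, with incidence number $\omega$, and the upper chamber cancels them. The drift is small inside the chambers, where the controller can therefore steer freely. It is strong on the boundary of a block around the lower chamber, so Lemma~\ref{lem:block} gives the two trapping statements.

If $[\omega]=0$, the s-cobordism theorem supplies a static field that carries every state through both chambers. If $\omega$ is only a unit, the torsion can be pushed into a thin collar at the entrance of a chamber. A controller with a clock waits until this collar is empty and then empties the rest. The complete proof is in Appendix~\ref{apdx:main}.
\end{proof}

\begin{remark}\label{rem:robust}
The parameter $R$ makes trapping robust. If \eqref{eq:sys} is statically $R$-trapped, then no continuous plant $\dot x=F(x,u)$ with $\|F(x,u)-f(x)\|\le R$ for all admissible $(x,u)$ can be stabilized on $\X$ by a continuous static feedback. Every closed loop of such a plant is also a closed loop of \eqref{eq:sys}.
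\end{remark}

\subsection{Theoretical guarantee}

Fix a finitely presented group $H$ with unsolvable word problem, as provided by the Novikov--Boone theorem \cite{LS}. We encode its words in a group ring. The determinant argument below is that of L\"uck and R\o rdam \cite{LR}, specialized to a central subgroup.

\begin{lemma}\label{lem:algebra}
From a word $w$ in the generators of $H$ one can compute a finitely presented group $G_w$ and elements $\omega_1,\omega_2\in\Z G_w$ such that:

$i)$ if $w=1$ in $H$, then $\omega_1=-1$ and $\omega_2=1$;

$ii)$ if $w\ne1$ in $H$, then $\omega_1$ is a unit with $[\omega_1]\ne0$, and $\omega_2$ is not a unit.
\end{lemma}

\begin{proof}
Adjoin a free generator $s$ to $H$, and put $c=wsw^{-1}s^{-1}$. Define
\[
G_w=\langle H,s,a,z\mid z^5=1,\ z\text{ central},\ aca^{-1}=cz\rangle,\qquad
\omega_1=1-z-z^{-1},\qquad \omega_2=2-z .
\]

$i)$ If $w=1$, then $c=1$ and hence $z=1$.

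$ii)$ If $w\ne1$, then $c$ has infinite order in $H*\langle s\rangle$. So $G_w$ is the HNN extension of $(H*\langle s\rangle)\times\Z/5$ along the automorphism $c\mapsto cz$, $z\mapsto z$ of $\langle c,z\rangle\cong\Z\times\Z/5$. The base group embeds in an HNN extension \cite{LS}, so $z$ has order $5$.

Direct multiplication gives $\omega_1(1-z^2-z^{-2})=1$. Let $\zeta=e^{2\pi i/5}$. In the group von Neumann algebra $\mathcal N$ of $G_w$, the element $e=\frac15\sum_{j=0}^4\zeta^{-j}z^j$ is a central projection of trace $1/5$, and $ze=\zeta e$. Normalize the trace of $e\mathcal N$ so that $e$ has trace $1$, and extend it to matrices by summing over the diagonal. The Fuglede--Kadison determinant $\Delta(A)=\exp\operatorname{Tr}\log|A|$ is multiplicative on invertible matrices over $e\mathcal N$, and is compatible with stabilization \cite[Section 3.2]{Luck}. It equals $1$ on commutators and on unitaries. Hence $A\mapsto\Delta(eA)$ defines a homomorphism $\Wh(G_w)\to\Real_{>0}$. Its value on $[\omega_1]$ is $|1-2\cos(2\pi/5)|\ne1$.

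If $\omega_2$ had an inverse in $\Z G_w$, then discarding the terms outside $\langle z\rangle$ would give an inverse in $\Z\langle z\rangle$. But $z\mapsto2$ defines a ring homomorphism $\Z\langle z\rangle\to\Z/31$ that sends $\omega_2$ to $0$.
\end{proof}

In the next theorem an algorithm \emph{separates} two classes if it halts with the answer yes on the first and with the answer no on the second. Nothing is required of it on other inputs.

\begin{theorem}\label{thm:undec}
Fix $n\ge6$ and an integer $R\ge1$.

$i)$ Among benign systems that have a one-state certificate, no algorithm separates those with a static certificate from those that are statically $R$-trapped.

$ii)$ Among benign systems, no algorithm separates those with a static certificate from those that are dynamically $R$-trapped.
\end{theorem}

\begin{proof}
$i)$ Apply Theorem~\ref{thm:main} to $(G_w,\omega_1,R)$. Since $\omega_1$ is always a unit, the system has a one-state certificate. It has a static certificate if $w=1$, and is statically $R$-trapped if $w\ne1$. A separating algorithm would solve the word problem of $H$.

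$ii)$ Use $\omega_2$ in the same way.
\end{proof}

A static certificate is the strongest of the goals considered here, and dynamic trapping excludes all locally Lipschitz controllers. Part $ii)$ therefore applies to every class of controllers between smooth static and locally Lipschitz dynamic feedback. We next show that feasible tasks can also be arbitrarily hard. Fix a $C^1$ piecewise polynomial activation with finitely many pieces and rational data, such as $\max(0,x)^2$.

\begin{theorem}\label{thm:size}
Fix $n\ge6$ and a computable function $\beta$ from the positive integers to themselves. There is a benign system \eqref{eq:sys} with a static certificate for which the following hold, with $B=\beta(\ell)$ and $\ell$ the bit length of $f$.

$i)$ No polynomial $V$ of degree at most $B$ satisfies $\langle\nabla V,f\rangle<\|\nabla V\|$ on $\Shell$.

$ii)$ No feedforward network $V$ with the fixed activation and at most $B$ neurons satisfies this inequality on $\Shell$, whatever its real weights.

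$iii)$ No function $V$ with $\|V\|_{C^2(\X)}\le B$ satisfies $\langle\nabla V,f\rangle-\|\nabla V\|\le-1/B$ on $\Shell$.
\end{theorem}

\begin{proof}
Suppose that every benign system with a static certificate violates one of the three statements. There is an integer $C$, depending only on $n$, such that every $V\in C^2(\X)$ has a polynomial approximation of degree at most $d$ whose gradient differs from $\nabla V$ by at most $C\|V\|_{C^2}/d$ on $\X$ \cite{BBL}. Given $f$, compute an integer $d\ge B$ with $d>CB^2(1+\max_\X\|f\|)$. If $iii)$ fails, then some polynomial of degree at most $d$ satisfies the inequality in $i)$.

Now test whether that inequality is satisfied by some polynomial of degree at most $d$, or by some network with at most $B$ neurons. There are finitely many architectures, so this is a first-order sentence over the reals, and it is decidable \cite{BPR}. By our supposition, the test accepts every benign system with a static certificate. By \eqref{eq:clf}, it rejects every statically $1$-trapped system. This contradicts Theorem~\ref{thm:undec}.
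\end{proof}

Part $iii)$ covers PolarNet with its tanh activations. The $C^2$ norm of such a network is bounded by a computable function of the number and the magnitude of its parameters. These two quantities and the reciprocal of the decrease margin therefore have no common computable bound. Yet on each of these systems some finite invertible network does give a valid certificate. The closed loop built in Appendix~\ref{apdx:cert} extends to a globally stable field with a hyperbolic equilibrium, so \cite[Theorem 5]{JongINN} applies.

\section{Examples}

\subsection{A system that needs exactly one controller state}
\label{sec:z5}

Take $G=\langle z\mid z^5\rangle$ and $\omega=1-z-z^{-1}$. This is a unit, and the determinant in Lemma~\ref{lem:algebra} shows that $[\omega]\ne0$. For every $R$, Theorem~\ref{thm:main} gives a benign polynomial system on the ball of $\Real^6$ with a one-state certificate and a periodic stabilizer, both of norm at most $1$. No continuous static feedback of norm at most $R$ stabilizes it on the ball. Training a single pole function on the six state variables must fail, whereas the same task has a solution after one variable is added.

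\subsection{Unconstrained inputs}

The input bound can be absorbed into the plant. With $f$ from Theorem~\ref{thm:main} for $R=2$, consider the polynomial system
\[
\dot x=(1+\|u\|^2)f(x)+4u,\qquad u\in\Real^n .
\]
Its velocities are positive multiples of $f(x)+\sigma(u)$, where $\sigma(u)=4u/(1+\|u\|^2)$. The map $\sigma$ has norm at most $2$, and has a smooth right inverse on the closed unit ball that fixes $0$. Hence static stabilizability on $\X$ is also undecidable for polynomial systems with unconstrained inputs, in every dimension $n\ge6$.

The example of Section~\ref{sec:z5} also has a smooth control-affine version. Let $Y$ and $N$ be the field and the block of Appendix~\ref{apdx:drift}, and let $\rho$ be a smooth function that vanishes exactly on $\partial N$. For $\dot x=Y(x)+\rho(x)u$ with $u\in\Real^n$, all velocities are crossing, and every field in the class $\Cl$ of Appendix~\ref{apdx:benign} is a closed loop. This system has a one-state stabilizer and no continuous static stabilizer on the ball.

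\section{Limitations and future directions}

We need $n\ge6$ in order to use the s-cobordism theorem. We do not know whether the problem is decidable in dimensions two to five. The degree of $f$ is unbounded in our families, and the results say nothing about a fixed degree in a fixed dimension.

The theorems concern stabilization on a prescribed region. All our systems are locally stabilizable, so we make no claim about the decidability of the local problem. Continuity of the controller is also essential to the argument, and switching controllers are not covered. Nor do the results exclude a search that halts on feasible instances and runs forever on the others.

Finally, Lemma~\ref{lem:block} is a necessary condition for general systems, but we prove its sufficiency only for the systems of Theorem~\ref{thm:main}. It would be interesting to know which other torsion invariants separate static from dynamic feedback.

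\section{Related works}

The topology of Lyapunov level sets goes back to Wilson \cite{Wilson}. Normal forms of the type $\|\Psi\|^2$ appear in \cite{GSW,KS,BCR}, and their use as certificates is studied in \cite{PolarNet,JongMorse,JongINN}. These results describe a given function or a given stable vector field. Zhao, Zhao and Gan \cite{ZZG} prove nonexistence results and exponential degree bounds for polynomial Lyapunov functions, also for a given field. Theorem~\ref{thm:size} concerns the case where the controller is free.

Homological and homotopical obstructions to stabilization are developed in \cite{Brockett,KZ,Coron90,Kvalheim}. It has long been known that time-varying feedback can succeed where static feedback fails \cite{SS,Coron92}. In those examples static feedback fails because of equilibria or their indices, an obstruction that is absent from benign systems. Blocks come from the work of Wa\.zewski and Conley \cite{Wazewski,Conley}. Reineck \cite{Reineck} uses h-cobordism techniques to minimize the number of critical points in a block. Kvalheim \cite[Section 5]{Kvalheim} suggests Whitehead torsion for a different question, that of joining two stable vector fields through stable ones. The device by which we empty a chamber is the invertibility of h-cobordisms, as exploited by Stallings \cite{Stallings}. To our knowledge, torsion has not previously been shown to obstruct feedback stabilization.

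Stability of saturated linear systems is undecidable \cite{BBKT}, by a simulation of machines that relies on exact states. Allowing a margin restores decidability for bounded sentences over the reals \cite{GAC}, and gives complete abstraction-based synthesis methods, whose controllers need not be continuous \cite{LiuRobust}. Closest in spirit to our results are two topological ones. Franek and Kr\v{c}\'al \cite{FK} prove that robust satisfiability of systems of equations is undecidable in high dimension. Nabutovsky \cite{Nabutovsky} derives non-computable geometric bounds from the unrecognizability of spheres, and Theorem~\ref{thm:size} follows his way of passing from undecidability to such bounds.

\section{Conclusion}

We constructed benign, fully actuated polynomial systems in each dimension $n\ge6$ whose stabilizability on a ball is governed by an element of a group ring. Dynamic feedback needs the element to be a unit, and static feedback also needs its Whitehead class to vanish. As a result, neither problem is decidable, even with an arbitrary gap in actuator strength. A single pole architecture rules out spurious critical points of the certificate, but no algorithm can determine in general whether a task admits such a certificate.

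\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{apdx:main}

We first describe the two chambers by polynomials, and show that these polynomials can be found by an algorithm. We then define the drift, check that the system is benign, and prove the negative and positive statements in turn.

Throughout the appendix $\X$ is the ball of radius $5$. Replacing $f(x)$ by $f(5x)$ at the end gives a system on the unit ball, with the same input bounds and with time rescaled. We write $Xg=\langle\nabla g,X\rangle$ for the derivative of a function along a vector field.

\subsection{Two chambers}

Write $x=(y,r)\in\Real^{n-1}\times\Real$, and let $\Pi=\{(y,r):\|y\|\le1,\ -3\le r\le-2\}$. Let $q(y)$ and $h(y,r)$ be smooth functions on $\Pi$. Sets defined by inequalities in $q$ and $h$ are understood to be subsets of $\Pi$. The \emph{chambers} are
\[
W_1=\{q\le0,\ -2\le h\le-1\},\qquad W_2=\{q\le0,\ 1\le h\le2\}.
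\]
The bottom $W_i^-$ and the top $W_i^+$ are the faces on which $h$ takes its lower and upper bound. The side is the face $q=0$. Let $C(\omega)$ be the based chain complex with $\Z G$ in degrees $3$ and $2$, and with differential $\omega$. We call $(q,h)$ \emph{valid} if the following hold.

\begin{itemize}
\item[(V1)] $q>1$ where $\|y\|=1$, and $\nabla q\ne0$ where $0\le q\le1$.
\item[(V2)] $h<-4$ where $r=-3$, and $h>4$ where $r=-2$. Moreover $\partial_rh>0$ wherever $q\ge0$ or $|h|\ge2$.
\item[(V3)] Every critical point of $h$ is nondegenerate, is not a local maximum, and has $|h|>1$.
\item[(V4)] $W_1$, $W_2$ and $W_1^\pm$ are connected, and both inclusions $W_1^\pm\subset W_1$ induce isomorphisms on $\pi_1$. Under some isomorphism $\pi_1W_1\cong G$, the based chain complex of the universal cover of $(W_1,W_1^-)$ is simple chain homotopy equivalent to $C(\omega)$.
\end{itemize}

By (V1) and (V2), $\nabla q$ and $\nabla h$ are independent wherever $0\le q\le1$. So the chambers are cobordisms, with $h$ as the height on their sides. All critical points of $h$ lie in the union $\Omega$ of their interiors.

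\begin{lemma}\label{lem:chambers}
Let $(q,h)$ be valid. Then $\chi(W_i,W_i^-)=0$ for $i=1,2$. If $\omega$ is a unit, both chambers are h-cobordisms, with $\tau(W_1)=\pm[\omega]$ and $\tau(W_2)=-\tau(W_1)$. If $\omega$ is not a unit, then $W_1^+\subset W_1$ is not a homotopy equivalence.
\end{lemma}

\begin{proof}
On each vertical segment of $\Pi$, the function $h$ crosses the values $-2$ and $2$ only upward, and hence once each. So $T=\{q\le0,\ |h|\le2\}$ lies between two graphs and is a product. The layer $\{q\le0,\ |h|\le1\}$ has no critical points and is also a product. Since $C(\omega)$ has Euler characteristic zero, additivity gives the first claim.

The complex $C(\omega)$ is acyclic exactly when $\omega$ is a unit, and its torsion is then $\pm[\omega]$. With (V4), Whitehead's theorem and (F1), this gives the claims about $W_1$.

Suppose $W_1$ is an h-cobordism. Then $T$ deformation retracts onto $W_2$, and both $W_2^-\subset T$ and $W_2^+\subset T$ are homotopy equivalences. So $W_2$ is an h-cobordism, and (F3) gives its torsion.
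\end{proof}

\subsection{Finding a valid pair}

\begin{lemma}\label{lem:find}
A valid pair of polynomials with rational coefficients exists, and can be computed from the presentation of $G$ and $\omega$.
\end{lemma}

\begin{proof}
\emph{Existence.} Since $n-1\ge5$, a finite simplicial $2$-complex with fundamental group $G$ embeds in $\{\|y\|<1\}$. Let $P$ be a smooth regular neighborhood of it. Choose a smooth $q$ that satisfies (V1) and is nonpositive exactly on $P$.

Start with $h=10(r+5/2)$. We modify it in the interior of $\{q\le0,\ |h|\le2\}$ by the standard handle moves \cite{MilnorH,Kervaire}. In two disjoint balls, create cancelling pairs $(e^2,e^3)$ and $(d^3,d^4)$, where superscripts give the indices. Order the handles by index. In the handle complex of the universal cover, $\partial e^3=e^2$ and $\partial d^3=0$.

The level set above $e^2$ has fundamental group $G$, and the attaching spheres of the $3$-handles have codimension $n-3\ge3$ in it. We can therefore slide $d^3$ over $e^3$ along any element of $G$, with either sign. After finitely many slides, $\partial d^3=\omega e^2$. Handles of equal index may be attached in either order. So we can place the critical values of $e^2,d^3$ in $(-2,-1)$, and those of $e^3,d^4$ in $(1,2)$.

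Now (V2) and (V3) hold. The chamber $W_1$ is built from its bottom by a trivially attached $2$-handle and a $3$-handle. It is built from its top by handles of indices $n-3$ and $n-2$, both at least $3$. Thus both inclusions induce isomorphisms on $\pi_1$, and all the sets in (V4) are connected. The handle complex of $W_1$ is $C(\omega)$. It is simple chain homotopy equivalent to the complex of a triangulation \cite[Section 9]{MilnorWT}, so (V4) holds.

Conditions (V1)--(V3) are open in the $C^2$ topology. A small perturbation changes the chambers and their faces only by an isotopy, because the defining functions remain transverse. Hence close approximations by rational polynomials are valid.

\emph{Computation.} For rational polynomials, (V1)--(V3) are first-order statements over the reals and are decidable. One can also compute a triangulation of the chambers compatible with their faces \cite[Chapter 5]{BPR}. By (F4), the choice of triangulation does not affect (V4). From it we read off connectedness, presentations of the fundamental groups, and the boundary matrices of the chain complex, with entries written as sums of words.

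The rest of (V4) is witnessed by finite data:
\begin{itemize}
\item words giving inverses of the two maps on $\pi_1$, and an isomorphism with $G$ together with its inverse;
\item a chain map to $C(\omega)$, and a chain contraction $\gamma$ of its mapping cone;
\item a factorization of a stabilization of the matrix of $\partial+\gamma$, from odd to even degrees, into elementary matrices and diagonal matrices with entries $\pm g$.
\end{itemize}
Correctness of a witness amounts to finitely many equalities between words in finitely presented groups. True equalities can be confirmed by enumerating the consequences of the relations. We run these checks in parallel over all pairs and all witnesses. Since a valid pair exists, the search halts.
\end{proof}

\begin{remark}
The search confirms that the chamber has chain complex $C(\omega)$. It never has to decide whether $\omega$ is a unit or whether $[\omega]=0$.
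\end{remark}

\subsection{The drift}
\label{apdx:drift}

Fix a valid polynomial pair. Let $E(s)=e^{-1/s}$ for $s>0$ and $E(s)=0$ for $s\le0$. Fix a smooth function $\theta:\Real^n\to[0,1]$ that equals $1$ near $\Pi$ and has compact support in the set $\|y\|<2$, $-4<r<-1$. With $e_n$ the last unit vector, put
\[
Z=\theta e_n-(1-\theta)x .
\]
Then $\langle Z,x\rangle<0$ for $x\ne0$, and $Zr\ge1$ where $r\le-1$. Also $Z=-x$ where $r\ge-1$ or $\|x\|\ge5$. Define
\[
\xi=Z+c\,E(-q)E(4-h^2)\,\nabla h\quad\text{on }\Pi,\qquad \xi=Z\quad\text{elsewhere}.
\]
This field is smooth, and $\xi=e_n$ on $\{q\ge0\}\cup\{|h|\ge2\}$. We choose the integer $c>0$ so that
\begin{equation}\label{eq:xih}
\xi h>0\qquad\text{on }\Pi\setminus\Omega .
\end{equation}
This is possible because, on the compact subset of $\Pi\setminus\Omega$ where $\partial_rh\le0$, we have $q<0$, $|h|\le1$ and $\nabla h\ne0$.

Next define a block around $W_1$ by
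\[
N=\{a_1\le0,\ a_2\le0,\ b\le0\},\qquad a_1=-3-h,\quad a_2=q-\tfrac12-\tfrac h8,\quad b=h .
\]
For $0\le s\le1$, the sets
\[
N_s=\bigl\{-2-s\le h\le-1+s,\ \ q\le s\bigl(\tfrac12+\tfrac h8\bigr)\bigr\}
\]
are compact and lie in the interior of $\Pi$. By (V1)--(V3), their active constraints have independent gradients. They are therefore isotopic, faces included, and
\begin{equation}\label{eq:NW}
(N,N^+)\cong(W_1,W_1^+).
\end{equation}
The boundary of $N$ is disjoint from both chambers, and $\xi$ is crossing on it. On the faces $h=-3$ and $h=0$ this is \eqref{eq:xih}. On the face $a_2=0$ we have $q\ge1/8$, so $\xi a_2=-\partial_rh/8<0$.

Put $\lambda=0$ outside $\Pi$, and on $\Pi$ put
\[
\lambda=K\,E(1-q)E(16-h^2)\bigl(E(q)+E(1-h^2)+E(h^2-4)\bigr).
\]
This function is smooth and nonnegative. It vanishes on both chambers and near $\partial\Pi$, and it is positive on $\partial N$. Let $f_0=\lambda\xi$. We choose the integer $K>0$ so that, on the corresponding faces of $N$,
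\begin{equation}\label{eq:strong}
f_0a_j<-(R+1)\|\nabla a_j\|,\qquad f_0b>(R+1)\|\nabla b\| .
\end{equation}

Both \eqref{eq:xih} and \eqref{eq:strong} are strict inequalities between computable continuous functions, on compact sets given by polynomial inequalities. When true, they can be confirmed by subdivision, so $c$ and $K$ are found by search. The field $f_0$ is explicit and has a computable Lipschitz bound. Using Bernstein polynomials with rounded coefficients, compute a rational polynomial map $p$ with $\|p-f_0\|\le1/4$ on $\X$. The output of the algorithm is $f=p-p(0)$. Since $f_0(0)=0$,
\begin{equation}\label{eq:approx}
f(0)=0,\qquad\|f-f_0\|\le\tfrac12\quad\text{on }\X .
\end{equation}

\subsection{Available closed loops}
\label{apdx:benign}

Choose $\epsilon>0$ with $\epsilon\|\xi\|\le1/4$ on $\X$, and put $Y=(\lambda+\epsilon)\xi$. Let $\Cl$ be the convex set of smooth fields $X$ on $\Real^n$ such that
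\[
X=Y\ \text{ outside }\Omega,\qquad \|X\|\le\tfrac12\ \text{ on }\Omega .
\]
Each $X\in\Cl$ has $\|X-f_0\|\le1/2$ on $\X$. By \eqref{eq:approx}, it is the closed loop of the feedback $u=X-f$, which satisfies $\|u\|\le1$ on $\X$ and $u(0)=0$.

The norm bound places no restriction on directions. If a smooth field on a chamber agrees with $Y$ near the boundary, then multiplying it by a suitable positive function, equal to $1$ near the boundary, makes it the restriction of a member of $\Cl$. We do this without further mention. The two chambers can be treated independently.

Every $X\in\Cl$ equals $-\epsilon x$ where $r\ge-1$ or $\|x\|\ge5$. In particular it is complete and points into $\X$. Outside $\Pi$, the coordinate $r$ increases at rate at least $\epsilon$ while $r\le-1$. In $\Pi\setminus\Omega$, the function $h$ increases at a rate bounded below. The field is vertical on $\{q\ge0\}$, so orbits cross neither the side of $\Pi$ nor the sides of the chambers. These facts give:
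\begin{itemize}
\item[(O)] An orbit meets each chamber during at most one time interval. It enters through the bottom, leaves through the top, and cannot go from $W_2$ to $W_1$. It converges to the origin unless it remains in a chamber forever.
\end{itemize}

We now check the three parts of Definition~\ref{def:benign}.

$i)$ Where $\lambda=0$, every velocity of norm at most $1/2$ is available. So we can move freely within each of the connected sets $W_1$, $W_2$ and $\X\setminus\operatorname{int}\Pi$. From any point of $\Pi$ we reach the top of $\Pi$ by following $Y$ and, on meeting a chamber, moving to the top of that chamber. In the same way, any point of $\Pi$ can be reached from the bottom of $\Pi$. Hence any two states are joined by a trajectory.

$ii)$ By \eqref{eq:xih}, the fields $Y$ and $\nabla h$ are homotopic on $\partial W_i$ through nonvanishing fields. By Morse theory, the sum of the indices of $\nabla h$ in $W_i$ is $\chi(W_i,W_i^-)=0$. So $Y/\|Y\|$ has degree zero on $\partial W_i$. Since $W_i$ is connected, Hopf's extension theorem \cite[Section 3.6]{GP} gives a nonvanishing field on $W_i$ that equals $Y$ near the boundary. The resulting member of $\Cl$ vanishes only at the origin.

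$iii)$ Patch $Y$ near the boundary of each chamber with $\nabla h$ inside. This gives $X\in\Cl$ that is a positive multiple of $\nabla h$ near the critical points, with $Xh>0$ elsewhere in $\Pi$. An orbit that remains in a chamber converges to a critical point. By (V3), these finitely many equilibria are hyperbolic, with stable manifolds of dimension less than $n$. By (O), almost every orbit converges to the origin.

\subsection{Trapping}

By \eqref{eq:strong} and \eqref{eq:approx}, every velocity $f+u$ with $\|u\|\le R$ is crossing on $N$. Since $\|x\|\ge2$ on $\Pi$, the block lies in the interior of $\Shell$ after rescaling.

Suppose $\omega$ is not a unit. By Lemma~\ref{lem:chambers} and \eqref{eq:NW}, the inclusion $N^+\subset N$ is not a homotopy equivalence. Lemma~\ref{lem:block} shows that the system is both dynamically and statically $R$-trapped.

Suppose $\omega$ is a unit with $[\omega]\ne0$. By Lemma~\ref{lem:chambers}, (F2) and \eqref{eq:NW}, the inclusion $N^+\subset N$ is not simple. Part $ii)$ of Lemma~\ref{lem:block} shows that the system is statically $R$-trapped.

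\subsection{Emptying a chamber}

From now on $\omega$ is a unit, so both chambers are h-cobordisms.

\begin{lemma}\label{lem:flush}
Let $W$ be a chamber and let $Q\subset W\setminus W^-$ be compact. There is $X\in\Cl$ for which every orbit starting in $Q$ leaves $W$ through $W^+$. If $\tau(W)=0$, the same holds with $Q=W$.
\end{lemma}

\begin{proof}
Suppose first that $\tau(W)=0$. By (F2) there is a smooth function $g$ on $W$ without critical points, which equals $h$ on $\partial W$, is smallest on $W^-$ and is largest on $W^+$. The field $Y$ is tangent to the side and transverse to the other two faces, and $Yh>0$ on all three. So $Yg>0$ on $\partial W$, and hence near it. Patching $Y$ with $\nabla g$ gives a field $X$ with $Xg>0$ on all of $W$. By compactness every orbit leaves $W$, necessarily through $W^+$.

In general, take a thin product collar of $W^-$ that is bounded by a nearby level of $h$ and misses $Q$. By (F3), cut this collar along a hypersurface $\Sigma$ so that the lower piece has torsion $\tau(W)$. The part $W^*$ of $W$ above $\Sigma$ is an h-cobordism containing $Q$, and $\tau(W^*)=0$ by additivity.

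By (F2) there is a function $g$ on $W^*$ without critical points, which equals $h$ on the side and the top, is largest on the top, and is constant and smallest on $\Sigma$. As before, $Yg>0$ near $W^*\cap\partial W$. A partition of unity gives a field $X$ on $W$ that equals $Y$ near $\partial W$ and has $Xg>0$ on $W^*$. Orbits starting in $W^*$ cross neither $\Sigma$ nor the side, so they leave through $W^+$.
\end{proof}

\subsection{Construction of the certificates}
\label{apdx:cert}

We use a standard way of extending a local linearization \cite{LM}. Let a complete smooth field on $\Real^d$, with flow $\phi_t$, equal $-\epsilon x$ near the origin, and let all its orbits converge to the origin. Then
\begin{equation}\label{eq:psi}
\Psi(x)=\lim_{t\to\infty}e^{\epsilon t}\phi_t(x)
\end{equation}
is well defined, because on each compact set the expression is eventually independent of $t$. So $\Psi$ is an injective local diffeomorphism, and $\Psi\circ\phi_t=e^{-\epsilon t}\Psi$ for all real $t$. Its image contains a ball about the origin and is invariant under dilations. Hence $\Psi$ is a diffeomorphism of $\Real^d$, and $V=\|\Psi\|^2$ satisfies $\dot V=-2\epsilon V$.

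\emph{Static certificate.} If $[\omega]=0$, both chambers have zero torsion. Lemma~\ref{lem:flush} and (O) give $X\in\Cl$ whose orbits all converge to the origin. The feedback $u=X-f$ and the map \eqref{eq:psi} form a static certificate.

\emph{Periodic feedback.} Let $\omega$ be any unit. For $j\in\{-2,-1,1,2\}$, let $A_j$ be the union of $\{q\le0,\ h\le j\}$ with the backward $Y$-orbits of $\{q\le0,\ r=-3\}$. These backward orbits escape to infinity uniformly, so $A_j$ is closed. Its complement is forward invariant under every field in $\Cl$. Consequently, if all orbits from a compact set eventually lie outside $A_j$, they do so from a common time on.

We apply five fields of $\Cl$ in succession, each for a sufficiently long time, and follow the compact image of $\X$.
\begin{enumerate}
\item The field $Y$ moves the image off $A_{-2}$.
\item The image now meets $A_{-1}$ in a compact subset of $W_1\setminus W_1^-$. A field from Lemma~\ref{lem:flush} moves it off $A_{-1}$.
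\item The field $Y$ moves it off $A_1$, by \eqref{eq:xih}.
\item The image now meets $A_2$ in a compact subset of $W_2\setminus W_2^-$. A field from Lemma~\ref{lem:flush} moves it off $A_2$.
\item The image never meets a chamber again. By (O), the field $Y$ moves it into the forward invariant open ball $\|x\|<1/2$.
\end{enumerate}

Repeat this schedule periodically, and replace each switch by a smooth convex interpolation. If the interpolations are short enough, the period map still sends $\X$ into the ball $\|x\|<1/2$, by continuous dependence. We obtain a smooth periodic family $X_t\in\Cl$. The set $\X$ is forward invariant, and $X_t=-\epsilon x$ for $\|x\|\le1$. So from any initial time, every solution in $\X$ enters the unit ball within two periods and then decays exponentially. The periodic feedback is $u=X_t-f$.

\emph{One-state certificate.} Take a smooth $\eta:\Real^n\to[0,1]$ with $\eta=0$ for $\|x\|\le1/2$ and $\eta=1$ for $\|x\|\ge1$. Consider
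\[
\dot x=X_v(x),\qquad \dot v=\eta(x)-\epsilon\,(1-\eta(x))\,v .
\]
This field on $\Real^{n+1}$ has linear growth, so it is complete. It equals $-\epsilon(x,v)$ near the origin. Every solution enters $\X\times\Real$. While $\|x\|\ge1$, the variable $v$ runs as a clock, so $x$ enters the unit ball within two further periods. After that $x$ converges to $0$, and once $\|x\|\le1/2$, so does $v$. The feedback $u(x,v)=X_v(x)-f(x)$ and the map \eqref{eq:psi} in dimension $n+1$ form a one-state certificate.

Theorem~\ref{thm:main} follows. \qed

\end{document}
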